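\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill\rule{.08in}{.08in}\medskip}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbf E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\PU}{\mathrm{PU}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\fpr}{fpr}
\DeclareMathOperator{\tr}{tr}

\title{A Dimension-Free Mean-Square Convergence Law for the Altafini Model with Gains in Any Point Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete-time Altafini model is studied on time-varying gain graphs whose gains lie in an arbitrary finite group of unitary matrices. The nonzero weights, including all self-weights, are at least $\alpha$. The weight matrices are doubly stochastic or, more generally, give every agent an influence bounded away from zero. No connectivity is assumed. In the doubly stochastic case it is shown that, after $k$ repetitions of the balance pattern of the graph sequence, isotropic random initial opinions are within relative mean-square error $C(m^2/\alpha k)^c$ of their clustered state. Here $m$ is the largest order of an eigenvalue of a group element, and $C,c>0$ are absolute constants. The number of agents, the dimension of the opinions and the order of the group do not appear. In the general case the bound gains a factor that depends only on the influence bound. For worst-case initial opinions the dimension cannot be removed, but the convergence time is polynomial in it. The proof dominates every irreducible character of every finite group by characters of signed permutation representations, and it uses the classification of finite simple groups.
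\end{abstract}

\section{Introduction}

Linear averaging is the basic model of opinion formation in a network. In the DeGroot model \cite{degroot}, a sufficiently connected group ends in agreement. The Altafini model \cite{altafini} attaches a sign to each arc, so that the group can also split into two camps. Hendrickx \cite{lift} observed that a signed network can be lifted to an ordinary consensus network of twice the size. Liu, Chen, Ba\c{s}ar and Belabbas \cite{liu} used this lift to obtain graphical conditions and rate bounds for time-varying graphs.

More than two clusters can be produced by taking the gains from a larger group. Chen, Belabbas and Ba\c{s}ar \cite{group} allowed any point group and determined the limits on fixed rooted graphs. Wang, Liu, Morse, Anderson and Fullmer \cite{wang} treated time-varying, repeatedly jointly strongly connected graphs with gains in the cyclic group of order $m$. They suggested that their results should extend to every point group. They also listed exponential convergence to zero, and the removal of strong connectivity, as open directions.

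These papers, and the related work on symmetrization algorithms \cite{symm}, lift the system to one copy of the network for each group element. The lift identifies the limit, but the time scale it gives grows with the order of the group. A point group in dimension $d$ can have more than $2^d$ elements even if none has order above four. The lift therefore leaves open whether clusters of multidimensional opinions form in any reasonable time.

In this paper we show that they do, provided that the weights and the influences of the agents are bounded below. For random initial opinions we prove a power law in which the group enters through a single number $m$, where $2\pi/m$ is the smallest nonzero rotation angle in the group. For given weight bounds and accuracy, $O(m^2)$ repetitions of the balance pattern suffice in every dimension. The cyclic group of \cite{wang} already needs this many. For arbitrary initial opinions we prove a contraction bound that is polynomial in the dimension. It yields a necessary and sufficient graphical condition for uniform exponential convergence.

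For a fixed undirected graph, the power law says that the fraction of eigenvalues of the gain Laplacian in $(0,\varepsilon]$ is at most $C(m^2\varepsilon)^c$. Power bounds of this kind are known for graphs without gains \cite{lyons}. For general integer matrices of bounded norm, L\"uck's argument gives a bound of order $1/\log(1/\varepsilon)$ \cite{luck}. General diameter bounds for finite groups \cite{emst} give spectral gaps, but these depend on the order of the group and on the diameters of its composition factors. We know of no earlier power bound that is uniform over point groups.

The main tool compares an arbitrary gain network with signed networks, that is, with the original Altafini model. It extends to all finite groups a consequence of the character bounds of Larsen and Tiep \cite{lt} and of M\"uller and Schlage-Puchta \cite{msp,ottt}. The estimates for ordinary consensus that we combine with it use the sorting argument of \cite{noot}, the weighted Lyapunov function of \cite{touri}, and Nash's method as in \cite{nash}.

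\section{Problem Formulation}

A \emph{point group} is a finite group $\Gamma$ of unitary $d\times d$ matrices. Real orthogonal groups are included. The \emph{rotation order} $m$ of $\Gamma$ is the largest multiplicative order of an eigenvalue of an element of $\Gamma$.

There are $n$ agents, and agent $i$ holds an opinion $x_i(t)\in\mathbb C^d$. Its neighbor set $\mathcal N_i(t)$ always contains $i$. The gain graph $\mathbb N(t)$ has an arc $(j,i)$ with gain $g_{ij}(t)\in\Gamma$ for each $j\in\mathcal N_i(t)$, and $g_{ii}(t)$ is the identity. The update rule is
\begin{equation}\label{eq:model}
x_i(t+1)=\sum_{j\in\mathcal N_i(t)}a_{ij}(t)\,g_{ij}(t)\,x_j(t),
\end{equation}
or $x(t+1)=G(t)x(t)$ in stacked form. We put $a_{ij}(t)=0$ for $j\notin\mathcal N_i(t)$ and $A(t)=[a_{ij}(t)]$.

\begin{assumption}\label{as:1}
Each $A(t)$ is stochastic, and there is $\alpha\in(0,\frac12]$ such that $a_{ij}(t)\ge\alpha$ whenever $j\in\mathcal N_i(t)$.
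\end{assumption}

\begin{assumption}\label{as:2}
There are $\beta>0$ and vectors $\pi(t)$ with $\pi(t)'=\pi(t+1)'A(t)$ and $\beta\le\pi_i(t)\le1$ for all $i$ and $t$.
\end{assumption}

The number $\pi_i(t)$ measures the influence of agent $i$. Given Assumption~\ref{as:1}, Assumption~\ref{as:2} holds in three standard situations.
\begin{itemize}
\item If the $A(t)$ are doubly stochastic, it holds with $\beta=1$.
\item If every $p$ consecutive graphs are jointly strongly connected, it holds with $\beta=\alpha^{(n-1)p}$. Indeed, stochastic vectors satisfying the recursion always exist \cite{blackwell}, and a product of $(n-1)p$ consecutive weight matrices has all entries at least $\alpha^{(n-1)p}$. This covers the setting of \cite{wang}.
\item If the neighbor relation is symmetric, it holds for some $\beta>0$, with no connectivity requirement \cite{touri}.
\end{itemize}

The problem is to bound, in terms of the graph sequence, the time that \eqref{eq:model} needs to form its clusters, uniformly over all point groups.

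\section{Main Results}

For a time interval $I=[t_0,t_1)$, the \emph{union graph} contains all arcs of $\mathbb N(t)$, $t\in I$, with their gains. Its \emph{balanced space} is
\[
\B(I)=\{x\in\mathbb C^{nd}:\ x_i=g_{ij}(t)x_j\ \text{ for all } t\in I,\ \text{all } i,\ \text{and all } j\in\mathcal N_i(t)\}.
\]
Its elements are the clustered states: within a weakly connected component, all opinions lie on one orbit of $\Gamma$. If $d=1$ and the union graph is weakly connected, then $\B(I)$ is a line when the graph is structurally balanced, and is zero otherwise. For $d>1$ intermediate dimensions occur.

We call $I$ \emph{$k$-fold repeated} if it splits into $k$ consecutive subintervals that all have the same balanced space. Their lengths are arbitrary. The repeated joint balance and unbalance conditions of \cite{wang} give $k$ proportional to the elapsed time.

Write $|\cdot|$ for the Euclidean norm, and let $\langle x,y\rangle_t=\sum_i\pi_i(t)\langle x_i,y_i\rangle$, with norm $\|\cdot\|_t$. Let $\bar x$ be the projection of $x(t_0)$ onto $\B(I)$ that is orthogonal for $\langle\cdot,\cdot\rangle_{t_0}$. The letters $C$ and $c$ denote positive absolute constants, which may differ between statements.

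\begin{theorem}\label{thm:main}
Let $\Gamma$ be any point group, let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $[t_0,t_1)$ be $k$-fold repeated. If $x(t_0)$ is random and $\E\,x(t_0)x(t_0)^*$ is the identity matrix, then
\begin{equation}\label{eq:main}
\E|x(t_1)-\bar x|^2\le\frac{C}{\beta^2}\Big(\frac{m^2}{\alpha k}\Big)^{c}\,\E|x(t_0)|^2 .
\end{equation}
If $\Gamma$ is abelian, the factor in front of $\E|x(t_0)|^2$ can be replaced by $8\beta^{-5/2}m/\sqrt{\alpha k}$.
\end{theorem}

\begin{theorem}\label{thm:worst}
Let $\Gamma$ be any point group, and let Assumptions~\ref{as:1} and~\ref{as:2} hold. For every interval $[t_0,t_1)$ and every $x(t_0)$,
\[
\|x(t_1)-\bar x\|_{t_1}^2\le\Big(1-\frac{\alpha\beta}{2n^2m^2d^{C}}\Big)\|x(t_0)-\bar x\|_{t_0}^2 .
\]
\end{theorem}

There are finitely many possible arcs with gains, so after some time $t_*$ only those that occur infinitely often appear. Let $\B_\infty$ be their balanced space. If $t_0\ge t_*$ and $\B(I)=\B_\infty$, then $\bar x$ is the limit in the next statement.

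\begin{corollary}\label{cor:limit}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every solution converges to a point of $\B_\infty$. The convergence is exponential, uniformly over initial times $t_0\ge t_*$, if and only if there is $p$ such that every interval of length $p$ after $t_*$ has balanced space $\B_\infty$.
\end{corollary}

\begin{corollary}\label{cor:lap}
Consider a simple undirected graph on $n$ vertices with gains $g_{ij}=g_{ji}^{-1}\in\Gamma$, and its Laplacian $(Lx)_i=\sum_{j\sim i}(x_i-g_{ij}x_j)$. For every $\varepsilon>0$, at most $C(m^2\varepsilon)^c\,nd$ eigenvalues of $L$ lie in $(0,\varepsilon]$.
\end{corollary}

Theorem~\ref{thm:main} rests on a statement about finite groups. The \emph{normalized character} of a representation is its trace divided by its dimension. Call a function on a finite group \emph{signed} if it is a convex combination of normalized characters of representations by signed permutation matrices.

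\begin{theorem}\label{thm:char}
There is an absolute constant $C$ with the following property. For every finite group $\Gamma$ and every irreducible character $\chi$ of degree $d$, there is a signed function $\psi$ such that
\[
|\chi(g)/d|^{C}\le\psi(g)\quad\text{for all }g\in\Gamma,
\qquad
\frac1{|\Gamma|}\sum_{g\in\Gamma}\psi(g)\le d^{-1/C}.
\]
\end{theorem}

Two examples, both with $\beta=1$ and zero balanced space, show what cannot be improved.

\emph{The time scale $m^2$ is needed, and $c\le\frac12$.} Take $d=1$ and a fixed directed cycle on $n\ge2$ vertices with all weights $\frac12$. Give one arc the gain $\exp(2\pi\sqrt{-1}/m)$, $m\ge2$, and the others gain $1$. Then $G$ is normal and has an eigenvalue of modulus $\cos(\pi/nm)$. After $k=(nm)^2$ steps, the relative mean-square error is at least a constant times $1/n=m/\sqrt k$. In particular, the abelian bound has the right order in $m$ and $k$.

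\emph{Worst-case opinions do feel the dimension.} Let $d=2^r$, and index the coordinates by $\mathbb F_2^r$. Let $\Gamma$ be generated by translations and sign changes, so that $|\Gamma|=d2^d$ and $m\le4$. Take a star with $r+1$ leaves, and put weight $1/n$ on each arc between the center and a leaf. Arcs into the center have the identity as gain. Arcs out of it carry the $r$ basic translations and the sign change of one coordinate. If all agents start at the same constant unit vector, then $|x(t)-x(0)|\le2t/\sqrt d$. So this state needs at least of order $\sqrt d$ steps, whereas by Theorem~\ref{thm:main} a random state reaches any fixed accuracy in $O(\log d)$ steps.

\section{Analysis}

We first treat ordinary consensus and the lifts that lead to it. We then prove Theorem~\ref{thm:char} and a second structural result on finite groups. The proofs of Theorems~\ref{thm:main} and~\ref{thm:worst} come last.

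\subsection{Consensus estimates and lifts}

Fix $I=[t_0,t_1)$ and put $\Phi=G(t_1-1)\cdots G(t_0)$. Adjoints, singular values and Hilbert--Schmidt norms refer to $\langle\cdot,\cdot\rangle_{t_0}$ on the domain and $\langle\cdot,\cdot\rangle_{t_1}$ on the range. Expanding the product over walks gives
\begin{equation}\label{eq:walks}
\Phi_{ij}=\sum_{g}p_{ij}(g)\,g,\qquad p_{ij}(g)\ge0,\qquad \sum_{j,g}p_{ij}(g)=1,\qquad\sum_{i,g}\pi_i(t_1)p_{ij}(g)=\pi_j(t_0).
\end{equation}
Hence the \emph{loss} of a state $x$ is
\begin{equation}\label{eq:loss}
\|x\|_{t_0}^2-\|\Phi x\|_{t_1}^2=\frac12\sum_i\pi_i(t_1)\sum_{j,l,g,h}p_{ij}(g)p_{il}(h)\,|gx_j-hx_l|^2 .
\end{equation}
For $b\in\B(I)$ and $t\in I$ we have $G(t)b=b$ and $\langle G(t)x,b\rangle_{t+1}=\langle x,b\rangle_t$. So $\Phi$ is the orthogonal sum of the identity on $\B(I)$, which is an isometry, and a contraction $\Psi$ between the orthogonal complements of $\B(I)$. Moreover, $x(t_1)-\bar x=\Psi(x(t_0)-\bar x)$.

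\begin{lemma}\label{lem:scalar}
Suppose that $d=1$, all gains are $1$, and $I$ splits into $k\ge1$ consecutive intervals with weakly connected union graphs. Then
\[
\|\Psi\|^2\le1-\frac{2\alpha\beta}{n^2},\qquad \|\Psi\|_{\HS}^2\le\frac{8n}{\beta\sqrt{\alpha k}} .
\]
\end{lemma}

\pf It suffices to consider real states. Let $y_1\le\dots\le y_n$ be the state at the start of one of the $k$ intervals, after relabeling. Put $\delta_r=y_{r+1}-y_r$ and $\mathcal E=\sum_r\delta_r^2$.

For each $r<n$, let $t(r)$ be the first time in the interval at which an arc joins $\{1,\dots,r\}$ and its complement, and let $i(r)$ be the head of such an arc. Up to time $t(r)$, the values on one side are at most $y_r$ and those on the other are at least $y_{r+1}$. At that time, agent $i(r)$ gives each side weight at least $\alpha$.

Now apply \eqref{eq:loss} to each single step. For fixed $(t,i)$, the square $(y_j(t)-y_l(t))^2$ is at least the sum of $\delta_r^2$ over those $r$ with $(t(r),i(r))=(t,i)$ whose cut separates $j$ from $l$. Therefore the loss over the interval is at least $\beta\alpha(1-\alpha)\mathcal E\ge\alpha\beta\mathcal E/2$.

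If $y$ has weighted mean zero, its squared weighted norm $u$ satisfies $u\le n(y_n-y_1)^2/4\le n^2\mathcal E/4$. This proves the first bound.

For the second, start from the $j$th coordinate vector divided by $\pi_j(t_0)$, minus its weighted mean. At all later times $\sum_i\pi_i|y_i|\le2$, so $u\le2\max_i|y_i|$. Since $y_1\le0\le y_n$,
\[
\max_i y_i^2\le\sum_r\big(y_{r+1}|y_{r+1}|-y_r|y_r|\big)\le\sum_r\delta_r(|y_r|+|y_{r+1}|)\le2\sqrt{\mathcal Eu/\beta}.
\]
Thus $\mathcal E\ge\beta u^3/64$. Each interval lowers $u$ by at least $\alpha\beta^2u^3/128$, and so raises $u^{-2}$ by at least $\alpha\beta^2/64$. The final value $u_j$ is at most $8/(\beta\sqrt{\alpha k})$, and $\|\Psi\|_{\HS}^2=\sum_j\pi_j(t_0)u_j$. \done

In general, the system on $I$ decouples over the weakly connected components of the union graph. In each component, choose a spanning tree and substitute $x_i\mapsto h_ix_i$, $h_i\in\Gamma$, so that the tree arcs have the identity as gain. Let $\Lambda\le\Gamma$ be generated by the new gains; this is the local group of \cite{group}. Splitting $\mathbb C^d$ into irreducible representations of $\Lambda$ makes $\Phi$ an orthogonal sum of \emph{blocks}.

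For any unitary representation $\rho$ of $\Lambda$, let $\Phi^\rho$ and $\Psi^\rho$ be obtained on this component by replacing each gain $g$ with $\rho(g)$. The coefficients in \eqref{eq:walks} do not depend on $\rho$. The balanced space consists of the states $(v,\dots,v)$ with $v$ fixed by $\rho(\Lambda)$.

If $\rho$ is the permutation representation on a transitive $\Lambda$-set $\Omega$, the result is an ordinary consensus process on pairs $(i,\omega)$, with the same $\alpha$ and $\beta$. Its balanced space is a line, so its union graph is weakly connected. Thus Lemma~\ref{lem:scalar} applies to every permutation representation of $\Lambda$, one orbit at a time.

\subsection{Facts about finite groups}

In this and the next two subsections, $V$ is a unitary space of dimension $d$, and we consider finite subgroups of the projective unitary group $\PU(V)$. Invariant subspaces and the conjugation action on $\End(V)$ are well defined for such groups. So is $|\tau(g)|$, where $\tau=\frac1d\tr$. An irreducible group has order at least $d^2$.

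For a finite subgroup $H$, the average of $hgh^{-1}$ over $h\in H$ is the orthogonal projection of a lift of $g$ onto the commutant of $H$. The commutant contains the scalars. With $[g,h]=g^{-1}hgh^{-1}$, this gives the classical inequality
\begin{equation}\label{eq:comm}
|\tau(g)|^2\le\frac1{|H|}\sum_{h\in H}|\tau([g,h])| .
\end{equation}

The next lemma is the usual Clifford reduction; compare \cite{gt}.

\begin{lemma}\label{lem:cliff}
Let $\Gamma\le\PU(V)$ be finite and irreducible, and let $N$ be a minimal normal subgroup. Then either
\begin{itemize}
\item[(a)] $V$ is an orthogonal sum of $r\ge2$ subspaces permuted transitively by $\Gamma$, and the stabilizer $H$ of one of them, $V_1$, is irreducible on it;
\end{itemize}
or else $V=W\otimes U$ with $e=\dim W\ge2$, the group $\Gamma\le\PU(W)\times\PU(U)$ is irreducible on $U$, the subgroup $N$ is irreducible on $W$ and trivial on $U$, and one of the following holds:
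\begin{itemize}
\item[(b)] $N$ is abelian, and $\End(W)$ has a basis that $\Gamma$ permutes up to sign;
\item[(c)] $N=T^r$ and $W=W_1^{\otimes r}$, where $T\le\PU(W_1)$ is irreducible and nonabelian simple. The group $\Gamma$ acts on $W$ through $\bar T\wr\Sym(r)$, where $\bar T\le\mathrm{Aut}(T)$ is the normalizer of $T$ in $\PU(W_1)$.
\end{itemize}
\end{lemma}

\pf If the lift of $N$ to $\mathrm{SU}(V)$ has several isotypic components, we get (a). Otherwise Clifford's theorem gives the tensor product.

If $N$ is nonabelian, the lifts of its simple factors commute, since the factors are perfect. They give tensor factors of $W$, which $\Gamma$ permutes transitively. Perfectness and Schur's lemma show that $T$ has trivial centralizer in $\PU(W_1)$. This is (c).

If $N$ is abelian, its commutator pairing is nondegenerate. By the Stone--von Neumann theorem, $W$ is the space of functions on some $\mathbb F_p^r$, and $N$ is generated by translations and modulations. Nondegeneracy and Schur's lemma show that $N$ is its own centralizer in $\PU(W)$. The operator $(Jf)(v)=f(-v)$ inverts $N$. Hence $JN$ is the set of all elements that invert $N$, and $\Gamma$ preserves it. Each element of $JN$ has exactly two lifts $\pm u$ with $u^2=1$. One lift from each pair gives the required basis. For odd $p$ these are the phase-point operators of \cite{wootters}. \done

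Fix a sufficiently large absolute constant $\ell_0$. Call $\Alt(\ell)$, or a simple classical group with natural module $\mathbb F_q^\ell$, \emph{large} if $\ell\ge\ell_0$. In the unitary case $q$ is a square. By the classification, all but finitely many nonabelian finite simple groups are either large or of Lie type and bounded rank. We use the following published facts. Those involving $\ell$ hold for all sufficiently large $\ell$.

\begin{itemize}
\item[(F1)] \cite{ls,kl} A nontrivial irreducible projective representation of a simple group $T$ of Lie type and bounded rank has degree at least $|T|^c$. For a classical group the degree is at least $q^{\ell/3}$. Also $q^{\ell^2/3}\le|T|\le q^{\ell^2}$ and $|\mathrm{Out}(T)|\le q^\ell$, and every automorphism is induced by a semilinear map or, for $\mathrm{PSL}$, by a duality.

\item[(F2)] \cite[Theorem A]{lt} If $H$ is quasisimple of Lie type and $\chi$ is an irreducible character, then $|\chi(h)|\le\chi(1)^{1-c\log|h^H|/\log|H|}$. Consequently, if $T\le\PU(V)$ is irreducible and simple of Lie type, then $|\tau(u)|\le d^{-c\log|u^T|/\log|T|}$ for $u\in T$.

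\item[(F3)] \cite[Theorem 1.2]{ottt}, sharpening \cite{msp}. In an irreducible representation of $\Sym(\ell)$ of degree $d$, a permutation $g$ with $f$ fixed points satisfies $|\tau(g)|\le(\max(f,1)/\ell)^{\log d/(3\log\ell)}$.

\item[(F4)] \cite[Theorem 2.2]{lsh} Let $\lambda$ be a partition of $\ell$ with degree $d_\lambda$ and Frobenius coordinates $a_i=\lambda_i-i$, $b_i=\lambda_i'-i$. Then $(\ell-1)!/\prod_ia_i!\,b_i!\le d_\lambda^2$.

\item[(F5)] (Schur; see \cite{hh}.) An irreducible projective representation of $\Alt(\ell)$ or $\Sym(\ell)$ that is not linear on $\Alt(\ell)$ is a spin representation of a double cover. Its degree is at least $2^{\ell/3}$. Its character vanishes unless the cycle lengths are all odd or all distinct. The spinor module $S$ has dimension $2^{\lfloor\ell/2\rfloor}$, and its character has modulus at least $1$ when all cycle lengths are odd. The space $\End(S)$ is spanned by the $2^\ell$ products of Clifford generators, which $\Alt(\ell)$ permutes up to sign.
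\end{itemize}

\subsection{Domination of characters}

\begin{proposition}\label{prop:simple}
Let $T\le\PU(V)$ be finite, irreducible and nonabelian simple, with normalizer $\bar T$. There is a finite $\bar T$-set with an invariant probability measure $\mu$, giving each point mass at least $d^{-C}$, such that
\[
|\tau(g)|^C\le\mu(\Fix g)\quad(g\in\bar T),\qquad\frac1{|T|}\sum_{u\in T}\mu(\Fix u)\le d^{-1/C}.
\]
\end{proposition}

\pf For bounded $d$ there are finitely many cases, by Jordan's theorem. In each, take a regular orbit of total mass $\frac12$ and a fixed point of mass $\frac12$. This works for large $C$, because $|\tau(g)|<1$ for $g\ne1$.

So let $d$ be large. Write $\fpr(g)$ for the proportion of points of a $\bar T$-set $\Omega$ that $g$ fixes. It suffices to find $\Omega$ with
\begin{equation}\label{eq:goal}
|\Omega|\le d^{C},\qquad|\tau(g)|^C\le\max\{\fpr(g),1/d\},\qquad\frac1{|T|}\sum_{u\in T}\fpr(u)\le d^{-c}.
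\end{equation}
Indeed, we can then add a fixed point of mass $1/d$ and spread the remaining mass uniformly.

\emph{Case 1: bounded rank.} By (F1), proper subgroups of $T$ have index at least $|T|^c$, and $|\bar T|\le|T|^2\le d^C$. By (F2), $|\tau(u)|\le d^{-c}$ for $1\ne u\in T$. For $1\ne g\in\bar T$, inequality \eqref{eq:comm} gives $|\tau(g)|^2\le|T|^{-c}+d^{-c}$. So the regular action of $\bar T$ satisfies \eqref{eq:goal}.

\emph{Case 2: large classical groups.} Let $\hat T$ be the matrix group $\mathrm{SL}$, $\mathrm{SU}$, $\mathrm{Sp}$ or $\Omega$ that covers $T$. The \emph{support} $s$ of $g\in\bar T$ is the least rank of $\hat g-1$ over linear maps $\hat g$ of $\mathbb F_q^\ell$ that induce $g$. If there is no such map, put $s=\ell$. We first extend a standard estimate for inner automorphisms to all $g\ne1$:
\begin{equation}\label{eq:class}
[T:C_T(g)]\ge q^{s\ell/20}.
\end{equation}

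If $g$ is a duality of $\mathrm{PSL}$, its centralizer preserves a nondegenerate sesquilinear form up to scalars. Choosing the images of a basis one at a time gives $|C_T(g)|\le q^{1+\ell(\ell+1)/2}$. Since here $|T|\ge q^{\ell^2-3}$, \eqref{eq:class} follows.

Otherwise $g$ is induced by a semilinear map $\hat g$. Choose $r\le\lfloor\ell/8\rfloor$ maximal such that some vectors $v_1,\dots,v_r,\hat gv_1,\dots,\hat gv_r$ are linearly independent. An element of $\hat T$ that commutes with $\hat g$ and fixes all $v_i$ also fixes all $\hat gv_i$. By Witt's theorem, the pointwise stabilizer in $\hat T$ of a subspace of dimension at most $\ell/4$ has orbits of length at least $q^{\ell/2}$ outside that subspace; see \cite[Lemma 2.4]{lt}. So the centralizer of $\hat g$ has index at least $q^{r\ell/2}$ in $\hat T$. Allowing for scalars, $[T:C_T(g)]\ge q^{r\ell/2-1}$.

This proves \eqref{eq:class} if $r=\lfloor\ell/8\rfloor$. If not, let $Z$ be the span of the $2r$ vectors. By maximality, $\hat gv\equiv\lambda_vv\pmod Z$ for every $v\notin Z$. Additivity of $\hat g$ forces $\lambda_v$ to be a constant $\lambda$, and then the congruence holds for all $v$. Since $\hat g$ is onto, $\lambda\neq0$, and so $\hat g$ is linear. Hence $s\le2r$, and \eqref{eq:class} follows again.

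By (F2) and \eqref{eq:class}, an element $u\in T$ of support $s$ has $|\tau(u)|\le d^{-cs/\ell}$. Now let $1\ne g\in\bar T$ have support $s$, and let $h\in T$ be uniform. For $r<\ell$, at most $q^{2r\ell}$ elements of $T$ have support at most $r$. So by \eqref{eq:class}, the probability that $[g,h]$ has support at most $s/80$ is at most $q^{-s\ell/40}\le d^{-s/(40\ell)}$. Inequality \eqref{eq:comm} gives
\[
|\tau(g)|^2\le\eta+(1-\eta)\eta,\qquad\eta=d^{-cs/\ell},
\]
for a suitable $c$. By (F1), $\eta\le2^{-c/3}$, so the right side is at most a fixed positive power of $\eta$. With a smaller $c$, we obtain $|\tau(g)|\le d^{-cs/\ell}$ on all of $\bar T$.

Let $Y$ be the set of projective points of $\mathbb F_q^\ell$, together with the hyperplanes in the case of $\mathrm{PSL}$. Let $j$ be least with $q^{j\ell}\ge d$, so that $q^{j\ell}\le d^4$. Put $\Omega=Y^j$. Then $|\Omega|\le d^8$. If $s<\ell$, then $\fpr(g)\ge q^{-2sj}\ge d^{-8s/\ell}$. If $s=\ell$, then $|\tau(g)|\le d^{-c}$. This gives the second condition in \eqref{eq:goal}.

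An element of $T$ of support greater than $\ell/10$ fixes a proportion at most $q^{1-\ell/10}\le q^{-\ell/20}$ of $Y$, hence at most $d^{-1/20}$ of $\Omega$. The other elements form a proportion at most $q^{\ell^2/5-\ell^2/3}\le d^{-2/15}$ of $T$. This gives the third condition.

\emph{Case 3: large alternating groups.} Here $\bar T\le\Sym(\ell)$. Put $b=\log d/\log\ell$, so that $\frac12\le b\le\ell/2$. For $g$ with $f$ fixed points, let
\[
\theta(g)=(f/\ell)^b\ \text{ if }f>b/2,\qquad\theta(g)=1/d\ \text{ otherwise}.
\]
Always $\theta(g)\ge1/d$. We claim that $|\tau(g)|\le\theta(g)^c$.

First let $\tau'$ be a normalized irreducible ordinary character of $\Sym(\ell)$ or $\Alt(\ell)$, of degree $d'\ge d^{3/4}$. We show that
\begin{equation}\label{eq:lin}
|\tau'(g)|\le\theta(g)^{1/12}.
\end{equation}
For $\Sym(\ell)$ and $f>b/2$ this follows from (F3). If $f\le b/2$, restrict to the symmetric group on the points moved by $g$. By Frobenius reciprocity every constituent has degree at least $d'/\ell^f\ge d^{1/4}$, and (F3) gives $|\tau'(g)|\le d^{-1/12}$.

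The only further characters of $\Alt(\ell)$ come from self-conjugate partitions. They have $d'\ge2^{\ell/3}$ by (F4). Their normalized values agree with those for $\Sym(\ell)$ unless $g$ has distinct cycle lengths. Such a $g$ has a centralizer of order at most $\ell^{\sqrt{2\ell}}=2^{o(\ell)}$, so the orthogonality relations give $|\tau'(g)|\le(d')^{-1/2}$. This proves \eqref{eq:lin}, and hence the claim unless $V$ is a spin representation.

Let $V$ be a spin representation. The same centralizer bound handles distinct cycle lengths, so by (F5) we may assume that all cycle lengths of $g$ are odd. The constituents of $V\otimes S$ are ordinary representations of $\Alt(\ell)$ of degree at least $d2^{-\ell/2}$. If $d\ge4^\ell$, then \eqref{eq:lin} and (F5) give
\begin{equation}\label{eq:spin1}
|\tau(g)|\le2^{\ell/2}\theta(g)^{1/12}.
\end{equation}
If $d<4^\ell$, this inequality is trivial. With $s=\ell-f$, we also have
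\begin{equation}\label{eq:spin2}
|\tau(g)|\le2^{-cs}.
\end{equation}
To see this for $s\ge12$, choose a set $\Delta$ of at least $s/3$ points that is disjoint from $g\Delta$. Let $H$ consist of the even products of $\lfloor s/6\rfloor$ fixed disjoint transpositions in $\Delta$. For $1\ne h\in H$, the commutator $[g,h]$ has several $2$-cycles, so its trace vanishes. By \eqref{eq:comm}, $|\tau(g)|^2\le2^{1-\lfloor s/6\rfloor}$.

For $0<s<12$, the element $g$ lies in a copy of $\Alt(12)$. So a product of boundedly many conjugates of $g$ is a double transposition, whose trace vanishes. The function $\sqrt{1-|\tau|}$ is subadditive, being proportional to the Hilbert--Schmidt distance from the unitary scalars. Hence $1-|\tau(g)|\ge c$, which completes \eqref{eq:spin2}.

If $s\le\ell/2$, then $\theta(g)\ge\exp(-s)$, and \eqref{eq:spin2} proves the claim. If $s>\ell/2$, a fixed weighted geometric mean of \eqref{eq:spin1} and \eqref{eq:spin2} proves it.

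Finally, let $\Omega$ be the set of $j$-tuples of distinct points, where $j=\lceil b/4\rceil$. The group $T$ is transitive on $\Omega$, and $d^{1/8}\le|\Omega|\le d^3$. If $f>b/2$, then $i<j$ implies $i<f/2$, and so $(f-i)/(\ell-i)\ge(f/\ell)^2$. Hence $\fpr(g)\ge(f/\ell)^{2j}\ge\theta(g)^5$. Together with the claim, this gives \eqref{eq:goal}. \done

\noindent\textbf{Proof of Theorem~\ref{thm:char}:}
Signed functions are preserved by products, by pullback along homomorphisms, and by induction divided by the index. It therefore suffices to treat irreducible groups $\Gamma\le\PU(V)$. Fix $C\ge2$ as in Proposition~\ref{prop:simple}, and use induction on $d$. For $d=1$ take $\psi=1$. Otherwise apply Lemma~\ref{lem:cliff}.

In case (a), let $\psi_1$ be the function for $H$ acting on $V_1$, and let $\psi=\frac1r\mathrm{Ind}_H^\Gamma\psi_1$. Only the subspaces fixed by $g$ contribute to its trace, so convexity gives $|\tau|^C\le\psi$. The mean of $\psi$ is at most $r^{-1}(d/r)^{-1/C}\le d^{-1/C}$.

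In the other cases we first find a signed function $\psi_W\ge|\tau_W|^C$ whose mean over $N$ is at most $e^{-1/C}$. Here $\tau_W$ is the normalized trace on $W$. In case (b), take $\psi_W=|\tau_W|^2$, the normalized character of $\End(W)$. Its mean over $N$ is $e^{-2}$.

In case (c), take $\psi_W(g)=\mu^{\otimes r}(\Fix g)$, using the product action on the set from Proposition~\ref{prop:simple}. Its mean over $T^r$ is at most $e^{-1/C}$. Put $d_1=\dim W_1$. A cycle of $g$ on the $r$ factors, with length $l$ and cycle product $u\in\bar T$, contributes the factor $|\tau_{W_1}(u)|\,d_1^{1-l}$ to $|\tau_W(g)|$. To $\psi_W(g)$ it contributes
\[
\sum_{\omega\in\Fix u}\mu(\omega)^l\ge\mu(\Fix u)\,d_1^{C(1-l)} .
\]
So $\psi_W\ge|\tau_W|^C$.

Now let $\psi_U$ be given by induction, and put $\psi=\psi_W\psi_U$. Then $\psi\ge|\tau|^C$. The mean of $\psi_W$ over any coset of $N$ is at most its mean over $N$, because $|\tr(\rho(g)P)|\le\tr P$ for the projection $P$ onto the $N$-fixed vectors of a unitary representation $\rho$. The function $\psi_U$ is nonnegative and constant on these cosets. So the mean of $\psi$ is at most $e^{-1/C}(d/e)^{-1/C}=d^{-1/C}$. \done

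\subsection{Small frames}

Theorem~\ref{thm:char} will control a block until its error falls to a small negative power of its size. From then on we need a spectral gap, which comes from the following construction.

A \emph{frame} for $\Gamma\le\PU(V)$ is a nonzero subspace $W\subset V$ together with a finite spanning set $X$ of $\End(W)$. The subspace need not be invariant. The \emph{size} of the frame is the number of pairs $(gW,g\xi g^{-1})$ with $g\in\Gamma$ and $\xi\in X$. Let $\varphi(\Gamma,V)$ be the least size of a frame.

A frame in an invariant subspace is also a frame in $V$. Translating frames and taking their tensor products gives, for $H\le\Gamma$,
\begin{gather*}
\varphi(H,V)\le\varphi(\Gamma,V)\le[\Gamma:H]\,\varphi(H,V),\\
\varphi(\Gamma,V\otimes V')\le\varphi(\Gamma,V)\varphi(\Gamma,V'),\qquad
\varphi(\Gamma\wr\Sym(r),V^{\otimes r})\le\varphi(\Gamma,V)^r .
\end{gather*}

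\begin{proposition}\label{prop:frame}
Every finite irreducible $\Gamma\le\PU(V)$ has a frame of size at most $d^C$.
\end{proposition}

\pf For a solvable normal subgroup $Q$, let $a$ be the dimension of the linear span of its lifts in $\End(V)$. Fix a large $C\ge19$ and put $\gamma=(C-3)/2$. We prove by induction on $d$ the stronger bound
\begin{equation}\label{eq:frame}
\varphi(\Gamma,V)\le d^Ca^{-\gamma}.
\end{equation}
It is trivial for $d=1$. Otherwise apply Lemma~\ref{lem:cliff}, choosing $N\le Q$ if $Q\ne1$.

In case (a), let $a_1$ be the corresponding dimension for $Q\cap H$ acting on $V_1$. Each of the $r^2$ matrix blocks of the span of $Q$ has dimension at most $a_1$, so $a\le r^2a_1$. Hence
\[
\varphi(\Gamma,V)\le r(d/r)^Ca_1^{-\gamma}\le d^Ca^{-\gamma}.
\]
In case (b), let $a_1$ be the dimension for $Q$ acting on $U$. Then $a\le e^2a_1$ and $\varphi(\Gamma,W)\le2e^2\le e^3$, so
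\[
\varphi(\Gamma,V)\le e^3(d/e)^Ca_1^{-\gamma}\le d^Ca^{-\gamma}.
\]
This proves \eqref{eq:frame} in dimension $d$ whenever $Q\ne1$.

There remains case (c), with $Q=1$ and $a=1$. If $\dim W_1<d$, use induction for $W_1$ and $U$. Otherwise $T\le\Gamma\le\bar T$ and $T$ is irreducible on $V$. The lifts of $T$ to $\mathrm{SU}(V)$ then form a frame of size $d|T|$. By (F1), this is enough unless $T$ is large.

\emph{Large classical groups.} Following the idea of \cite{ls}, let $P$ be the stabilizer in $T$ of a singular point, or of any point for $\mathrm{PSL}$. Then $[\Gamma:P]\le q^{2\ell}$. Let $R$ be the unipotent radical of $P$. A Levi factor contains a quasisimple classical group $K$, of dimension at least $\ell-2$, that does not centralize $R$.

Hence, on some $P$-irreducible subspace $V'$, conjugation by $K$ acts nontrivially on the span of the lifts of $R$. By (F1), this span has dimension at least $q^{\ell/4}$. Apply the case $Q\ne1$ of \eqref{eq:frame} to the images of $P$ and $R$ on $V'$. Since $\gamma\ge8$,
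\[
\varphi(\Gamma,V)\le q^{2\ell}\,d^C\,q^{-\gamma\ell/4}\le d^C .
\]

\emph{Large alternating groups.} At the cost of a factor $2$, assume that $\Gamma=\Alt(\ell)$. The implied constants below do not depend on $C$. Build a partition $\lambda$ by adding alternately a row of $a_i+1$ cells and a column of $b_i$ cells. By Pieri's rule and Frobenius reciprocity, the Specht module of $\lambda$ contains a line stabilized by $\prod_i\Sym(a_i+1)\times\Sym(b_i)$. By (F4), this line has at most $\ell d_\lambda^2$ translates, and they span the module.

Projecting a suitable translate, we find in every nontrivial ordinary irreducible representation of $\Alt(\ell)$, of degree $d'$, a line with at most $\ell(2d')^2=(d')^{O(1)}$ translates. If $V$ is ordinary, this line gives the frame.

If $V$ is a spin representation, then $\mathrm{Hom}(S,V)$ is ordinary. So there is a nonzero map $\zeta:S\to V$ whose line is stabilized by a subgroup $H$ of index $(d2^\ell)^{O(1)}$. Consider the operators $\pm\zeta\xi\zeta^*$, where $\xi$ runs over the products of Clifford generators. They span $\End(\zeta S)$ and are permuted by $H$. The resulting frame has size at most $2^{\ell+1}[\Gamma:H]$, which is $d^{O(1)}$ by (F5). \done

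\subsection{Proofs of the convergence results}

\noindent\textbf{Proof of Theorem~\ref{thm:worst}:}
It suffices to treat one block, with local group $\Lambda$ and irreducible representation $V$. The trivial representation is covered by Lemma~\ref{lem:scalar}. Otherwise take a frame $(W,X)$ of size at most $d^C$. We may assume that $W$ is irreducible under its stabilizer, since passing to an irreducible subspace and compressing $X$ does not increase the size.

Suppose that $\dim W=1$. The stabilizer acts on $W$ through a cyclic group of order at most $m$. So a unit vector in $W$ has an orbit $\Omega$ of at most $md^C$ points. The space $V$ is a quotient of $\mathbb C^\Omega$, hence a summand orthogonal to the constants. By Lemma~\ref{lem:scalar}, the loss of any state $x$ is at least $2\alpha\beta(nmd^C)^{-2}\|x\|_{t_0}^2$.

Suppose that $\dim W\ge2$. Let $\mathcal Z$ be the external direct sum, over the translates $W'$ of $W$, of the traceless parts of $\End(W')$. It is a quotient of the permutation representation on the pairs of the frame. By Schur's lemma it has no nonzero fixed vector. So, by Lemma~\ref{lem:scalar}, every state $y$ with values in $\mathcal Z$ has loss at least $2\alpha\beta(nd^C)^{-2}\|y\|_{t_0}^2$.

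We transfer this bound to $V$ by a nonlinear lift. Define $F:V\to\mathcal Z$ by letting the $W'$-component of $F(v)$ be the traceless part of $ww^*/|w|$, where $w$ is the projection of $v$ onto $W'$. The component is zero if $w=0$. The map $F$ commutes with $\Lambda$. If $\sigma=|\langle w,w'\rangle|/(|w||w'|)$, then
\[
\Big\|\frac{ww^*}{|w|}-\frac{w'w'^*}{|w'|}\Big\|_{\HS}^2=(|w|-|w'|)^2+2|w||w'|(1-\sigma^2)\le2|w-w'|^2 .
\]
By Schur's lemma, the projections onto the translates of $W$ sum to a scalar $\kappa>0$. Therefore
\[
|F(v)|^2=\kappa\Big(1-\frac1{\dim W}\Big)|v|^2\ge\frac\kappa2|v|^2,\qquad|F(v)-F(v')|^2\le2\kappa|v-v'|^2 .
\]
By \eqref{eq:loss}, the loss of the state $y_i=F(x_i)$ is at most $2\kappa$ times the loss of $x$. So the loss of $x$ is at least $\frac12\alpha\beta(nd^C)^{-2}\|x\|_{t_0}^2$. Replacing $C$ by $2C$ gives the theorem. \done

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
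Put $z=\alpha\beta^3k/m^2$. We first show that, for an arbitrary interval, the singular values of $\Psi$ satisfy
\begin{equation}\label{eq:sing}
\sum_l\sigma_l(\Psi)^{2k}\le Cz^{-c}\,nd .
\end{equation}
We may assume that $z\ge1$. Since the left side is additive over blocks, we may also assume that there is a single block, with $n$ agents and an irreducible representation $V$ of $\Lambda$ of dimension $d$.

The adjoint of $G(t)$ is again a step of the form \eqref{eq:model}. Its arcs are reversed, its gains are inverted, and its weights are $\pi_i(t+1)a_{ij}(t)/\pi_j(t)\ge\alpha\beta$. It satisfies Assumption~\ref{as:2} with $\pi(t)$ and $\pi(t+1)$ exchanged. So the alternating product $\Phi_k=\cdots\Phi\Phi^*\Phi$, with $k$ factors, is the transition matrix of a gain system with weight bound $\alpha\beta$. All its factors have the same union graph up to reversal. The left side of \eqref{eq:sing} equals $\|\Psi_k\|_{\HS}^2$.

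For every permutation representation $\rho$ of $\Lambda$, Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:perm}
\|\Psi_k^\rho\|_{\HS}^2\le\frac{8n\dim\rho}{\sqrt{\alpha\beta^3k}}=\frac{8n\dim\rho}{m\sqrt z}.
\end{equation}
If $d=1$, then $V$ is a summand of a permutation representation of degree at most $m$. So \eqref{eq:sing} holds with right side $8nz^{-1/2}$.

Now let $d\ge2$. Then $\Psi_k=\Phi_k$ on $V$. Put $h=\|\Phi_k\|_{\HS}^2/(nd)$. Expand $\Phi_k$ as in \eqref{eq:walks} and multiply out its Hilbert--Schmidt norm. This gives a nonnegative measure $\nu$ on $\Lambda$, independent of $\rho$, such that
\[
\frac{\|\Phi_k^\rho\|_{\HS}^2}{n\dim\rho}=\sum_{g\in\Lambda}\nu(g)\,\tau_\rho(g)
\]
for every unitary representation $\rho$ with normalized character $\tau_\rho$. The trivial representation shows that $\nu(\Lambda)\le1$.

A signed permutation representation $\rho$ is a summand of a permutation representation of twice its dimension. Its balanced space has dimension $\dim\rho$ times the mean of $\tau_\rho$. By \eqref{eq:perm},
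\[
\sum_g\nu(g)\tau_\rho(g)\le\frac1{n|\Lambda|}\sum_g\tau_\rho(g)+\frac{16}{\sqrt z}.
\]
This inequality passes to convex combinations. Let $\psi$ be given by Theorem~\ref{thm:char} for $V$, with constant $C_1$. H\"older's inequality gives
\begin{equation}\label{eq:early}
h^{C_1}\le\sum_g\nu(g)|\tau_V(g)|^{C_1}\le\sum_g\nu(g)\psi(g)\le(nd)^{-1/C_1}+\frac{16}{\sqrt z}.
\end{equation}
On the other hand, Theorem~\ref{thm:worst}, with constant $C_2\ge2$, gives
\begin{equation}\label{eq:late}
h\le\sigma_1(\Psi)^{2k}\le\exp\Big(-\frac{z}{2(nd)^{C_2}}\Big).
\end{equation}
If $(nd)^{C_2}\le\sqrt z$, then \eqref{eq:late} gives $h\le\exp(-\sqrt z/2)$. Otherwise \eqref{eq:early} gives $h^{C_1}\le17z^{-1/(2C_1C_2)}$. In both cases $h\le Cz^{-c}$ with absolute constants. This proves \eqref{eq:sing}, and we may take $c\le\frac13$.

Finally, let $[t_0,t_1)$ be $k$-fold repeated. The subintervals have a common balanced space, so $\Psi=\Psi^{(k)}\cdots\Psi^{(1)}$, with one factor for each subinterval. Their local groups may differ. By H\"older's inequality for Schatten norms and \eqref{eq:sing},
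\[
\|\Psi\|_{\HS}^2\le\prod_{j=1}^k\Big(\sum_l\sigma_l(\Psi^{(j)})^{2k}\Big)^{1/k}\le Cz^{-c}\,nd .
\]
Since $\beta\le\pi_i(t)\le1$, we have $\E|x(t_1)-\bar x|^2\le\beta^{-1}\|\Psi\|_{\HS}^2$. Also $\E|x(t_0)|^2=nd$. This gives \eqref{eq:main}. If $\Gamma$ is abelian, all blocks have one-dimensional representations, so $Cz^{-c}$ can be replaced by $8z^{-1/2}$. \done

\noindent\textbf{Proof of Corollary~\ref{cor:limit}:}
The time after $t_*$ splits into infinitely many intervals with balanced space $\B_\infty$, and the projection of $x(t)$ onto $\B_\infty$ stays constant. Theorem~\ref{thm:worst} gives convergence, which is uniformly exponential if $p$ exists. If no $p$ exists, there are arbitrarily long intervals $I$ after $t_*$ with $\B(I)\supsetneq\B_\infty$. A nonzero state in $\B(I)$ orthogonal to $\B_\infty$ has limit zero but does not move during $I$. \done

\noindent\textbf{Proof of Corollary~\ref{cor:lap}:}
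Assume that $\varepsilon\le1$ and that the maximum degree $\Delta$ is positive. Apply Theorem~\ref{thm:main} to $G=1-L/(2\Delta)$, with $\alpha=1/(2\Delta)$, $\beta=1$ and $k=\lceil\Delta/\varepsilon\rceil$ steps. Each eigenvalue of $L$ in $(0,\varepsilon]$ contributes at least $(1-\varepsilon/2\Delta)^{2k}\ge\exp(-4)$ to the left side of \eqref{eq:main}. \done

\section{Conclusion}

For time-varying networks whose weights and influences are bounded below, the Altafini model with gains in any point group forms its clusters from random opinions according to a power law. The law depends on the group only through its rotation order. From arbitrary opinions, the number of repetitions needed is polynomial in $n$, $m$, $d$, $1/\alpha$ and $1/\beta$.

Three questions remain open. The exponent $c$ has not been computed, and we do not know whether the value $\frac12$, which is optimal for abelian groups, holds in general. The proof for general groups uses the classification of finite simple groups, and a direct argument would be of interest. Finally, Assumption~\ref{as:2} excludes networks with pure followers, for which we have no corresponding law.

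\end{document}
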